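\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\nul}{\operatorname{null}}

\begin{document}

\title{Local convergence of bi-level distributed ALADIN via the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bi-level distributed ALADIN solves constrained non-convex problems over networks while tolerating inexact solutions of its coordination problem.
Engelmann, Jiang, Houska and Faulwasser showed that it converges locally at a linear rate, and at a quadratic rate if the inner tolerance shrinks with the error.
Their argument rests on a sensitivity result for parametric nonlinear programs and on the contraction estimate for Newton-type methods.
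This paper gives a short, self-contained proof of the same theorem that invokes neither.
The triangle inequality controls the decoupled subproblems, for every positive proximal weight.
For the coordination step, we observe that the optimal point and the new iterate nearly solve the same linear system.
The proof also covers Hessian approximations and extends to problems without strict complementarity.
\end{abstract}

\section{Introduction}

Networked systems such as power grids and teams of robots give rise to \emph{non-convex} optimization problems whose data are spread over many agents.
The Augmented Lagrangian Alternating Direction Inexact Newton (ALADIN) method \cite{Houska2016} treats them by alternating between decoupled Nonlinear Programs (NLPs) and a coordinating Quadratic Program (QP).
In the \emph{bi-level} variant of Engelmann, Jiang, Houska and Faulwasser \cite{Engelmann2020}, the QP is condensed and handed to a decentralized inner solver, which is stopped early.
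The main theorem of that paper says that a relative residual test suffices to retain fast local convergence.\footnote{Equation and theorem numbers of \cite{Engelmann2020} refer to its arXiv version of March 2019.}

The proof in \cite{Engelmann2020} has three layers, the first two of which are quoted.
First, the solution of the decoupled NLPs obeys a Lipschitz estimate.
This goes back to \cite[Sec.~7]{Houska2016} and relies on the sensitivity theory of parametric NLPs, that is, on the implicit function theorem together with the persistence of the active set and of second-order optimality \cite{Fiacco1976}.
Second, the exact solution of the QP contracts like a Newton-type step.
Third, the inexact solution is compared with the exact one, as in \cite{Dembo1982}.
Other analyses of ALADIN with local constraints also build on \cite{Houska2016}; see \cite{Engelmann2019} and, recently, \cite{Wang2026}.
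For consensus problems without local constraints, \cite{Du2025,Du2026} obtain the Lipschitz estimate by subtracting optimality conditions at points assumed to be near the solution.

The present paper replaces the three layers by two observations.
\begin{itemize}
\item The decoupled NLPs compute a proximal point of a function that is locally minimized by the solution $x^\star$.
Such a point is at least as close to the proximal center as $x^\star$ is.
Hence the Lipschitz estimate for the primal variables is the triangle inequality.
\item The primal-dual solution is itself an inexact solution of the coordination QP.
Hence it can be compared with the new iterate directly, and the exact QP solution is never needed.
\end{itemize}
In particular, we construct no solution map for the NLPs and check no second-order conditions for them.
Beyond Taylor's formula, the proof uses only the textbook optimality conditions and the invertibility of one matrix.

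Both devices have a history.
Bounding a proximal step by comparing objective values is standard in variational analysis; a close instance is due to Lewis and Wright \cite[Sec.~4]{Lewis2016}.
Proximal steps followed by Newton steps on the identified constraints are studied in \cite{Daniilidis2006,Bareilles2020}.
Inserting the solution into the linearized equations is the classical way to analyze Newton's method, and our multiplier estimate is a subtraction of the kind used in \cite{Du2025,Du2026}.
Our contribution is to show that these elementary steps prove the whole theorem.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:conv} contains the proof.
Section~\ref{sec:scope}, on which the proof does not depend, discusses the hypotheses.

\emph{Notation.}
Norms are Euclidean, and $\|v\|_W^2:=v^\top Wv$.
Within one outer iteration we drop the index $k$ and write $(\cdot)^+$ for $(\cdot)^{k+1}$.
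A multiplier for a subset of the constraints is identified with its extension by zeros.

\section{Preliminaries \& Problem Statement}\label{sec:prelim}

\subsection{Problem class and regularity}

Consider
\begin{equation}\label{eq:prob}
\min_x\ f(x)\quad\text{s.t.}\quad h(x)\le 0,\quad Ax=0,
\end{equation}
where $x=(x_1,\dots,x_N)$, $f(x)=\sum_i f_i(x_i)$, $Ax=\sum_i A_ix_i$, and $h$ stacks constraints that each involve a single block $x_i$.
The functions $f$ and $h$ are twice continuously differentiable, and $h_j$ denotes the $j$th scalar component of $h$.
The Lagrangian is
\[
\Lag(x,\lambda,\kappa):=f(x)+\lambda^\top Ax+\kappa^\top h(x).
\]
Fix a Karush--Kuhn--Tucker (KKT) point $p^\star=(x^\star,\lambda^\star,\kappa^\star)$ with active set $\Act:=\{j\mid h_j(x^\star)=0\}$.
Let $C^\star$ be the Jacobian of $h_\Act$ at $x^\star$, and let $H^\star:=\nabla^2_{xx}\Lag(p^\star)$.

\begin{assumption}[Regularity]\label{ass:reg}
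The Hessian $\nabla^2\Lag$ is Lipschitz near $p^\star$, and
\begin{enumerate}
\item the rows of $A$ and $C^\star$ are jointly linearly independent (LICQ);
\item $\kappa^\star_j>0$ for all $j\in\Act$ (strict complementarity);
\item $H^\star$ is positive definite on $\nul(C^\star)$ (SOSC).
\end{enumerate}
\end{assumption}

These are the hypotheses of \cite{Engelmann2020}, including its form of the second-order condition, but we impose them at $p^\star$ only.
Two textbook facts will be used \cite[Thm.~12.6, Lem.~16.1]{Nocedal2006}.
Their short proofs are repeated in the Appendix.

\begin{lemma}[Second-order facts]\label{lem:text}~
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:reg}, $x^\star$ is a local minimizer of
$\varphi(x):=f(x)+\lambda^{\star\top}Ax$ subject to $h(x)\le0$.
\item[(b)] If $B$ has full row rank and $G$ is positive definite on $\nul(B)$, then
$\left(\begin{smallmatrix}G&B^\top\\B&0\end{smallmatrix}\right)$ is invertible.
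\end{enumerate}
\end{lemma}

By (a), we can fix a product $U$ of closed balls around the points $x_i^\star$ such that
\begin{equation}\label{eq:locmin}
\varphi(x^\star)\le\varphi(x)\quad\text{for all }x\in U\text{ with }h(x)\le0 .
\end{equation}

\subsection{Recalling bi-level distributed ALADIN}

Algorithm~\ref{alg:bil} is the method of \cite{Engelmann2020} in stacked notation, with $W:=\rho\operatorname{diag}(\Sigma_1,\dots,\Sigma_N)\succ0$.
Since the NLP \eqref{eq:nlp} is non-convex, any local analysis has to read its $\operatorname{argmin}$ locally.
We take it over $U$; Section~\ref{sec:argmin} covers arbitrary nearby KKT points as well as global minimizers.

\begin{algorithm}[t]
\caption{Bi-level distributed ALADIN \cite{Engelmann2020}}\label{alg:bil}
\small
\textbf{Input:} $(z^0,\lambda^0)$, $W\succ0$, penalties $\mu^k>0$, tolerances $\eta^k\ge0$.\\
\textbf{For} $k=0,1,\dots$
\begin{enumerate}
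\item \emph{Parallelizable step.} Find, block by block, a minimizer $x$ of
\begin{equation}\label{eq:nlp}
f(x)+\lambda^\top Ax+\tfrac12\|x-z\|_W^2\quad\text{s.t.}\quad h(x)\le0
\end{equation}
and its multiplier $\kappa$. Put $p:=(x,\lambda,\kappa)$.
\item \emph{Coordination step.} With $S,s$ from \eqref{eq:cond}, use any inner solver to find $\lambda^+$ such that
\[
r:=(\mu^{-1}I+S)\lambda^+-\mu^{-1}\lambda-s
\]
satisfies
\begin{equation}\label{eq:test}
\|r\|\le\eta\,\big\|\big(\nabla_x\Lag(p),\,Ax\big)\big\|.
\end{equation}
\item \emph{Update.} Set $z^+:=x-P(g+A^\top\lambda^+)$.
\end{enumerate}
\end{algorithm}

The coordination step uses the gradient $g:=\nabla f(x)$, the Jacobian $C$ of the constraints $h_j$ that are active at $x$, and a symmetric block-diagonal Hessian approximation $H$ with error
\[
\gamma:=\|H-\nabla_{xx}^2\Lag(p)\|.
\]
If the columns of $Z$ form a basis of $\nul(C)$, the condensed data are
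\begin{equation}\label{eq:cond}
\begin{gathered}
P:=Z(Z^\top HZ)^{-1}Z^\top,\\
S:=APA^\top,\qquad s:=A(x-Pg),
\end{gathered}
\end{equation}
with $P:=0$ if $\nul(C)=\{0\}$.
As $P$ is block diagonal, $S$ and $s$ are sums of terms available to the individual agents.\footnote{In \cite{Engelmann2020} the term $Ax$ in $s$ is written in nullspace coordinates. The form \eqref{eq:cond} is what elimination in the QP optimality system \cite[eq.~(13)]{Engelmann2020} yields.}

\subsection{Undoing the condensing}

The optimality conditions of the coordination QP are $F=0$, where $F$ is the affine map
\begin{equation}\label{eq:F}
F(\hat z,\hat\lambda,\hat\nu):=
\begin{pmatrix}
H(\hat z-x)+g+A^\top\hat\lambda+C^\top\hat\nu\\
A\hat z-\mu^{-1}(\hat\lambda-\lambda)\\
C(\hat z-x)
\end{pmatrix}.
\end{equation}
Step~3) gives $C(z^+-x)=0$, $Az^+=s-S\lambda^+$, and
\[
Z^\top\big(H(z^+-x)+g+A^\top\lambda^+\big)=0 .
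\]
The vector in parentheses therefore equals $-C^\top\nu^+$ for some $\nu^+$, the QP multiplier.
With $q^+:=(z^+,\lambda^+,\nu^+)$, these three relations read
\begin{equation}\label{eq:Fq}
F(q^+)=(0,-r,0).
\end{equation}
Thus \eqref{eq:test} says $\|F(q^+)\|\le\eta\|F(p)\|$, which is the residual test \cite[eq.~(14)]{Engelmann2020}.
As there, the error is measured by\footnote{The third block of $q^k$ is denoted $\kappa^{k-1}$ in \cite{Engelmann2020}, where eq.~(13) determines it as the QP multiplier. We write $\nu^k$ to distinguish it from the NLP multiplier. The algorithm never reads $\nu^k$, so one may put $\nu^0:=\kappa^\star$.}
\[
e^k:=\|q^k-p^\star\|,\qquad q^k=(z^k,\lambda^k,\nu^k).
\]
The iteration is regarded as finished if $e^k=0$.

\section{Local Convergence Analysis}\label{sec:conv}

We follow one iteration, starting with the NLPs.
In the one-step estimates below, the constants in $O(\cdot)$ and the meaning of ``small'' depend only on problem \eqref{eq:prob}, $p^\star$, $W$ and $U$.

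\begin{lemma}[Parallelizable step]\label{lem:loc}
Let Assumption~\ref{ass:reg} hold and let $e$ be small.
Then \eqref{eq:nlp} has a minimizer over $U$.
Every such minimizer $x$ is interior to $U$, has active set $\Act$ and a unique multiplier $\kappa$, and satisfies $\|p-p^\star\|=O(e)$.
\end{lemma}

\begin{proof}
A minimizer exists by compactness.
Completing the square shows that the objective of \eqref{eq:nlp} equals, up to a constant,
\[
\varphi(x)+\tfrac12\|x-y\|_W^2,\qquad y:=z-W^{-1}A^\top(\lambda-\lambda^\star).
\]
This sum is no larger at $x$ than at $x^\star$, while its first term is no smaller, by \eqref{eq:locmin}.
Hence $\|x-y\|_W\le\|x^\star-y\|_W$, and the triangle inequality gives
\begin{equation}\label{eq:tri}
\|x-x^\star\|_W\le2\|y-x^\star\|_W=O(e).
\end{equation}

For small $e$, therefore, $x$ is interior to $U$ and no constraint outside $\Act$ is active.
Moreover, the Jacobian $J=C^\star+O(e)$ of $h_\Act$ at $x$ has full row rank, with smallest singular value bounded away from zero.
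The first-order necessary conditions \cite[Thm.~12.1]{Nocedal2006} thus hold at $x$ with a unique multiplier $\kappa$, which vanishes outside $\Act$:
\begin{equation}\label{eq:stat}
g+A^\top\lambda+J^\top\kappa=W(z-x).
\end{equation}
Expanding $\nabla_x\Lag(\cdot,\lambda^\star,\kappa^\star)$ about its zero $x^\star$ yields
\begin{equation}\label{eq:taylor}
g+A^\top\lambda^\star+J^\top\kappa^\star=H^\star(x-x^\star)+O(e^2).
\end{equation}
Subtraction gives $J^\top(\kappa-\kappa^\star)=O(e)$, so $\kappa-\kappa^\star=O(e)$.
In particular $\kappa_j>0$ for $j\in\Act$, so all these constraints are active at $x$.
\end{proof}

It remains to evaluate $F$ at $p^\star$.
For exact Hessians, $\gamma^k=0$, the following statement is \cite[Thm.~1]{Engelmann2020}.

\begin{theorem}[Local convergence of bi-level ALADIN]\label{thm:main}
Let Assumption~\ref{ass:reg} hold, and run Algorithm~\ref{alg:bil} with $1/\mu^k\le c_\mu e^k$ for some constant $c_\mu$.
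There are $\bar\eta,\delta>0$ such that, if $e^0\le\delta$ and $\eta^k+\gamma^k\le\bar\eta$ for all $k$, then the iterates are well defined, $\|p^k-p^\star\|=O(e^k)$, and $q^k$ converges to $(x^\star,\lambda^\star,\kappa^\star)$
\begin{itemize}
\item linearly, with $e^{k+1}\le\frac12e^k$; and
\item quadratically, with $e^{k+1}=O((e^k)^2)$, if in addition $\eta^k+\gamma^k=O(e^k)$.
\end{itemize}
\end{theorem}

\begin{proof}
Consider an iteration in which
\[
\theta:=e+\mu^{-1}+\gamma+\eta
\]
is small.
By Lemma~\ref{lem:loc}, $C=J=C^\star+O(\theta)$ and $H=H^\star+O(\theta)$.
Positive definiteness of $H$ on $\nul(C)$ is an open condition on $(H,C)$.
So $P$ exists, $\mu^{-1}I+S\succ0$, and the test \eqref{eq:test} can be met.

The three blocks of $F(p^\star)$ are
\begin{gather*}
(H^\star-H)(x-x^\star)+O(e^2),\qquad \mu^{-1}(\lambda-\lambda^\star),\\
C(x^\star-x)=h_\Act(x^\star)-h_\Act(x)+O(e^2)=O(e^2),
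\end{gather*}
by \eqref{eq:taylor}, by $Ax^\star=0$, and because $h_\Act$ vanishes at both $x$ and $x^\star$.
Hence $F(p^\star)=O(\theta e)$.
Likewise, \eqref{eq:Fq}, \eqref{eq:test} and \eqref{eq:stat} give
\[
\|F(q^+)\|\le\eta\,\big\|\big(W(z-x),\,A(x-x^\star)\big)\big\|=O(\theta e).
\]
The matrix $M$ of the affine map $F$ differs by $O(\theta)$ from
\[
M^\star:=\begin{pmatrix}H^\star&A^\top&C^{\star\top}\\A&0&0\\C^\star&0&0\end{pmatrix},
\]
which is invertible by Lemma~\ref{lem:text}(b).
So $M^{-1}$ is bounded, and there are $c,\tau>0$ such that
\begin{equation}\label{eq:onestep}
e^+=\big\|M^{-1}\big(F(q^+)-F(p^\star)\big)\big\|\le c\,\theta e
\quad\text{if }\theta\le\tau .
\end{equation}

Decrease $\tau$ so that $c\tau\le\frac12$, and set $\bar\eta:=\tau/2$ and $\delta:=\tau/(2+2c_\mu)$.
Then $e^k\le\delta$ implies $\theta^k\le\tau$ and hence $e^{k+1}\le e^k/2$.
Induction gives the linear rate.
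If $\eta^k+\gamma^k=O(e^k)$, then $\theta^k=O(e^k)$ and \eqref{eq:onestep} is the quadratic rate.
\end{proof}

Estimate \eqref{eq:onestep} also shows that a fixed, sufficiently large $\mu$ is enough for the linear rate.
Furthermore, $e$ entered only as an upper bound on $\|(z-x^\star,\lambda-\lambda^\star)\|$.
The theorem therefore remains true if $\nu^k$ is left out of the error measure.

\section{Discussion of the Hypotheses}\label{sec:scope}

\subsection{Choice of the local solution}\label{sec:argmin}

An NLP solver does not know $U$.
The next two remarks show that it does not have to.

\begin{remark}[Nearby KKT points]
If $U$ is small enough, Theorem~\ref{thm:main} holds when Step~1) returns \emph{any} KKT pair $(x,\kappa)$ of \eqref{eq:nlp} with $x\in U$.
Only the bound $u:=x-x^\star=O(e)$ needs a new argument.
Put $d:=e+\|u\|$.
The second paragraph of the proof of Lemma~\ref{lem:loc} applies with $d$ in place of $e$, and gives $\kappa-\kappa^\star=O(d)$ and $h_\Act(x)=0$.
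Thus $C^\star u=O(d^2)$, and the difference of \eqref{eq:stat} and \eqref{eq:taylor} reads
\[
(H^\star+W)u+C^{\star\top}(\kappa-\kappa^\star)=O(e+d^2).
\]
Lemma~\ref{lem:text}(b) yields $d=O(e+d^2)$, with a constant that does not grow as $U$ shrinks.
Hence $d=O(e)$ for small $U$ and $e$.
\end{remark}

\begin{remark}[Global minimizers]
Suppose that $\nabla_x\Lag(\cdot,\lambda^\star,\kappa^\star)$ is globally Lipschitz with constant $\ell$, and that $W\succeq2\ell I$.
Every $x=x^\star+u$ with $h(x)\le0$ then satisfies
\[
\varphi(x)\ge\Lag(x,\lambda^\star,\kappa^\star)\ge\varphi(x^\star)-\tfrac14\|u\|_W^2 .
\]
If $x$ is at least as good as $x^\star$ in \eqref{eq:nlp}, it follows that $\frac14\|u\|_W^2\le u^\top W(y-x^\star)$, so $\|u\|_W\le4\|y-x^\star\|_W$.
For small $e$, the minimizers over $U$ are therefore exactly the global ones.

For small $W$, localization cannot be avoided.
Take $f(x)=\cos x-\cos2x$, $A=1$ and no inequalities, so that $p^\star=0$ and $H^\star=3$.
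If $W<4/\pi^2$ and $(z,\lambda)$ is near zero, then $x=\pi$ is better in \eqref{eq:nlp} than every point near $x^\star$.
\end{remark}

\subsection{Tolerances and constraints}

\begin{remark}[The tolerance must be small]
The statement in \cite{Engelmann2020} leaves the size of its bound on $\eta^k$ implicit, while its proof requires that bound to be small.
Some such restriction is necessary.
Take $f(x)=x^2/2$, $A=1$, no inequalities, and $z=-\lambda\ne0$.
Then $x=z$, and the choice $\lambda^+=\lambda$ gives $r=\lambda$ and $z^+=z$.
It passes \eqref{eq:test} with $\eta=1$, so the iteration can stall arbitrarily close to the solution.
\end{remark}

\begin{remark}[Dropping strict complementarity]
Let $\Act_+:=\{j\mid\kappa_j^\star>0\}$.
Omit item 2) of Assumption~\ref{ass:reg}, and require item 3) on the nullspace of the Jacobian of $h_{\Act_+}$ at $x^\star$.
The proof of Lemma~\ref{lem:text}(a) is unchanged.
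Lemma~\ref{lem:loc} holds, except that the active set at $x$ is now some $\mathcal B$ with $\Act_+\subseteq\mathcal B\subseteq\Act$.
Both $\kappa$ and $\kappa^\star$ vanish outside $\mathcal B$, and $h_{\mathcal B}$ vanishes at $x$ and $x^\star$.
So the proof of Theorem~\ref{thm:main} applies with $\mathcal B$ in place of $\Act$, and we take the worst constants over the finitely many sets $\mathcal B$.
Equality constraints can be included as members of $\Act_+$ with sign-free multipliers, since they vanish at every feasible point.
\end{remark}

\section{Summary \& Outlook}

The local convergence theorem for bi-level distributed ALADIN follows from the triangle inequality \eqref{eq:tri} and from evaluating the optimality conditions of the QP at the solution.
The resulting estimate \eqref{eq:onestep} accounts at once for the slack penalty, the Hessian error and the inner tolerance.
Inequality \eqref{eq:tri} requires only a feasible point of $U$ that is at least as good as $x^\star$ in \eqref{eq:nlp}.
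It may therefore also be useful for variants in which the NLP solvers are stopped early.

\appendices
\section{Proof of Lemma~\ref{lem:text}}

(a) Suppose not.
Then there are points $x^n=x^\star+t_nw^n$ with $h(x^n)\le0$, $\varphi(x^n)<\varphi(x^\star)$, $t_n\downarrow0$, and unit vectors $w^n\to w$.
Since $\varphi=\Lag(\cdot,\lambda^\star,\kappa^\star)-\kappa^{\star\top}h$, expanding $\varphi(x^n)-\varphi(x^\star)$ gives
\[
\tfrac12t_n^2\,w^\top H^\star w+o(t_n^2)+\sum_j\kappa_j^\star|h_j(x^n)|<0 .
\]
The sum is nonnegative, so $w^\top H^\star w\le0$.
It is also $O(t_n^2)$, so $\nabla h_j(x^\star)^\top w=0$ whenever $\kappa_j^\star>0$.
This contradicts items 2) and 3) of Assumption~\ref{ass:reg}.

(b) If $Gw+B^\top v=0$ and $Bw=0$, then $w^\top Gw=0$, so $w=0$.
Then $B^\top v=0$, so $v=0$. \qed

\end{document}
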